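# GREEDY SELECTION RULES AND THE FAILURE OF STRONG CONVERGENCE FOR LINEAR SPLIT INCLUSION PROBLEMS, WITH APPLICATIONS TO BILEVEL OPTIMIZATION AND REMOTEST PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized methods for split inclusion problems with bounded, positive, self-adjoint operators in real Hilbert spaces. Each step treats the output set with the largest score. For scores that weight the spectrum like $t^p$, we prove that strong convergence holds for all data if and only if $p=1$. The usual maximal-residual rule has $p=2$, and it can fail already for two output sets. We also construct three closed subspaces, and a starting point in the sum of their orthogonal complements, for which remotest projections are polynomially slower than cyclic projections.

**Keywords.** Greedy selection; Remotest projections; Split inclusion problem; Strong convergence; Tseng algorithm.

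**2020 Mathematics Subject Classification.** 47J25, 41A25, 65K15.

## 1. Introduction

Consider real Hilbert spaces $\mathscr H,\mathscr H_1,\dots,\mathscr H_K$, bounded linear operators $T_k:\mathscr H\to\mathscr H_k$, and bounded, self-adjoint, positive semidefinite operators $B_k$ on $\mathscr H_k$. This paper concerns the following problem:
$$\text{Find } x\in\mathscr S:=\bigcap_{k=1}^K T_k^{-1}\big(B_k^{-1}(0)\big).\tag{1.1}$$
It is the linear, symmetric case of the split variational inclusion problem with multiple output sets [1, 2]. Up to a translation, it covers consistent systems of linear operator equations and the simultaneous minimization of convex quadratic functions.

For general monotone data, Taiwo, Reich, and Agarwal [1] compute a forward-backward point $y_m^k$ from $T_kw_m$ for every $k$, where $w_m$ is the current point. They then use the *maximal-residual rule*
$$\|y_m^{k_m}-T_{k_m}w_m\|=\max_k\|y_m^k-T_kw_m\|.\tag{1.2}$$
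The selected output set is treated by Tseng's step [3]. Strong convergence is obtained by adding a steepest descent step with weights $\alpha_m$ such that $\sum\alpha_m=\infty$. For recent work on related controls, see [4].

The examples of Güler [5] and Hundal [6] explain why nonlinear problems need such a regularization. Linear problems usually do not. Cyclic orders converge in norm [7, 8]. Remotest projections onto subspaces, which are a special case of (1.2), converge in norm by a theorem of Jones [9]; see [10, Remark 1]. Divergent products of orthogonal projections were found by Paszkiewicz [11] and by Kopecká and Müller [12], but their orders are designed to diverge, and Jones's theorem shows that (1.2) never produces them. It is thus natural to expect that (1.2) preserves strong convergence for (1.1).

There is a parallel question about rates. Suppose that the starting point lies in the sum of the orthogonal complements of $K$ subspaces. Reich and Zalas [13] proved that cyclic projections then have error $O(m^{-1/2})$. For remotest projections, Borodin and Kopecká [10] obtained this rate for $K=2$ and left the case $K\ge3$ open [10, Problem 2]. General greedy approximation theory gives the exponent $0.182\ldots$, which is sharp for arbitrary dictionaries [14], but the examples in [14] use infinitely many hyperplanes.

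We answer the first question and exclude the rate $m^{-1/2}$ in the second.

- For gradient, proximal, and Tseng steps, the rule (1.2) belongs to a scale of rules indexed by $p>0$, in which it has $p=2$. Without regularization, strong convergence holds for all data if and only if $p=1$. Two output sets suffice for failure (Theorem 3.1).
- When $p=2$ and every $T_k$ is the identity, three linear proximal maps suffice for failure (Corollary 3.1).
- There is a quadratic instance on which the methods of [1], with no inertia and constant relaxation, converge strongly only if $\sum\alpha_m=\infty$, although (1.1) has a unique solution (Theorem 4.1).
- Even where strong convergence survives, the rate can deteriorate. Remotest projections onto three subspaces can be polynomially slower than $m^{-1/2}$ (Theorems 3.2 and 4.2).

Section 2 collects three lemmata. Section 3 presents the algorithm and the main theorems. Section 4 gives the applications, and Section 5 concludes.

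## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_V$ for the orthogonal projection onto a closed subspace $V$, and $u\otimes u$ for the operator $x\mapsto\langle x,u\rangle u$. A *positive* operator is a bounded, self-adjoint, positive semidefinite one. A *contraction* is a linear operator of norm at most one. The letters $c$ and $C$ denote positive constants which may change from line to line.

**Lemma 2.1.** [8] *Let $F_1,\dots,F_K$ be positive contractions. If $k_m$ runs cyclically through $1,\dots,K$, then the sequence $x_{m+1}=(I-F_{k_m})x_m$ converges strongly to the projection of $x_0$ onto $\bigcap_k\ker F_k$.*

The next two lemmata are standard. We include their short proofs.

**Lemma 2.2.** *Let $u,v>0$. Let $\Delta$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $|\Delta(z)|\le C(|z|^{-u}+|z|^{-v})$ for $|\arg z|\le3\pi/4$. Then there is a real continuous function $\nu$ such that*
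$$\Delta(t)=\int_0^\infty e^{-\lambda t}\nu(\lambda)\,d\lambda\quad(t>0),\qquad|\nu(\lambda)|\le C'(\lambda^{u-1}+\lambda^{v-1}).$$

*Proof.* Let $\Gamma_\sigma=\{\sigma+re^{\pm3\pi i/4}:r\ge0\}$, oriented upwards, and put $\nu(\lambda)=\frac1{2\pi i}\int_{\Gamma_\sigma}e^{\lambda z}\Delta(z)\,dz$. This integral is real and does not depend on $\sigma>0$. The choice $\sigma=1/\lambda$ gives the bound. For $\sigma<t$, Fubini's theorem and Cauchy's formula show that the Laplace transform of $\nu$ at $t$ equals $\frac1{2\pi i}\int_{\Gamma_\sigma}\frac{\Delta(z)}{t-z}\,dz=\Delta(t)$. □

**Lemma 2.3.** *Let $\Phi$ be the sum of a contraction and a finite-rank operator on a real Hilbert space $X$, and suppose that its spectral radius exceeds one. Then there are a cone $\mathscr C\ne\{0\}$, a finite-rank operator $\Pi$, and constants $\rho>1$ and $c,\varepsilon_0>0$ such that:*

(i) *$\|\Pi u\|\ge c\|u\|$ for $u\in\mathscr C$;*

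(ii) *if $u\in\mathscr C$ and $\|u'-\Phi u\|\le\varepsilon_0\|u\|$, then $u'\in\mathscr C$ and $\|\Pi u'\|\ge\rho\|\Pi u\|$.*

*Proof.* Outside the closed unit disc, the spectrum consists of isolated eigenvalues of finite algebraic multiplicity. Choose $1<\rho_-<\rho<\rho_+$ below the spectral radius so that the annulus $\rho_-\le|\zeta|\le\rho_+$ misses the spectrum. The Riesz decomposition gives $X=X_+\dotplus X_-$ with $0<\dim X_+<\infty$.

Use the equivalent norms given by $|u|^2=\sum_{n\ge0}\rho_+^{2n}\|\Phi^{-n}u\|^2$ on $X_+$ and by $|u|^2=\sum_{n\ge0}\rho_-^{-2n}\|\Phi^nu\|^2$ on $X_-$. Then $|\Phi u|\ge\rho_+|u|$ on $X_+$ and $|\Phi u|\le\rho_-|u|$ on $X_-$. Take $\mathscr C=\{u:|u_-|\le|u_+|\}$ and choose $\Pi$ with $\|\Pi u\|=|u_+|$. This gives (i). For small $\varepsilon_0$, the hypotheses of (ii) imply $|u'_-|\le\rho|u_+|\le|u'_+|$. □

## 3. Main Results

We first describe the class of methods.

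**Assumption 3.1.**

(a) $\beta\in(0,1]$, $p>0$, and $\psi$ is a continuous function on $[0,\beta]$ with $c_1t^p\le\psi(t)\le c_2t^p$ for some $c_1,c_2>0$.

(b) Each $T_k:\mathscr H\to\mathscr H_k$ is a contraction, and each $G_k$ is a positive operator on $\mathscr H_k$ with $\|G_k\|\le\beta$.

We put $F_k=T_k^*G_kT_k$ and $\mathscr S=\bigcap_k\ker F_k$.

**Algorithm 3.1.** Greedy splitting with score $\psi$

**Initialization:** Choose $x_0\in\mathscr H$.

**Step 1:** Compute the scores $R_k(x_m)=\langle\psi(G_k)T_kx_m,T_kx_m\rangle$ for $k=1,\dots,K$.

**Step 2:** Choose any index $k_m$ with the largest score.

**Step 3:** Put $x_{m+1}=x_m-T_{k_m}^*G_{k_m}T_{k_m}x_m$ and repeat.

**Remark 3.1.** (1) Gradient steps for (1.1) have $G_k=\lambda B_k$, and proximal steps have $G_k=I-(I+\lambda B_k)^{-1}$. In both cases, (1.2) corresponds to $\psi(t)=t^2$. Tseng steps also lead to $p=2$; see Section 4.1.

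(2) For gradient steps, $\psi(t)=t$ selects the quadratic function with the largest value.

(3) If all $G_k$ are orthogonal projections, the choice of $\psi$ has no effect. This is why the distinction between the rules does not appear in feasibility problems.

The following proposition uses Jones's argument [9].

**Proposition 3.1.** *Under Assumption 3.1 with $p=1$, every sequence generated by Algorithm 3.1 converges strongly to $P_{\mathscr S}x_0$.*

*Proof.* Put $E_m=\langle F_{k_m}x_m,x_m\rangle$. Then $E_m\le\|x_m\|^2-\|x_{m+1}\|^2\le2E_m$, so $\sum E_m<\infty$. By Step 2, $\langle F_kx_m,x_m\rangle\le(c_2/c_1)E_m$ for all $k$.

If some $E_m$ vanishes, the sequence is constant from then on. In any case, infinitely many $m$ satisfy $E_m=\min_{i\le m}E_i$. For such $m$ and for $n<m$, the Cauchy–Schwarz inequality gives
$$|\langle x_n-x_m,x_m\rangle|\le\sum_{i=n}^{m-1}|\langle F_{k_i}x_i,x_m\rangle|\le C\sum_{i=n}^{m-1}\sqrt{E_iE_m}\le C\sum_{i\ge n}E_i.$$
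Hence
$$\|x_n-x_m\|^2=\|x_n\|^2-\|x_m\|^2-2\langle x_n-x_m,x_m\rangle\le C\sum_{i\ge n}E_i,$$
and the sequence is Cauchy. Its limit lies in $\mathscr S$, and every step is orthogonal to $\mathscr S$. □

For $p\ne1$, we build an example from two orthogonal components. The first moves weakly to zero with almost no loss of norm, provided that the indices follow a certain schedule. The second has small norm, but it dominates the scores and enforces the schedule.

**The schedule.** Fix $0<a<b$ with $b\ge1$, and $\beta_0\in(0,1]$. Put $\delta=\min\{1,b-a\}/10$, and let $j_0$ be a sufficiently large integer. A *label of level $j$* is a pair $s=(j,i)$ of integers with $j\ge j_0$ and $0\le i<j^2$. Define $\pi_1(j)=j+(-1)^j$, $\pi_2(j)=j-(-1)^j$, and
$$N_1(s)=2^{\pi_1(j)^{20}+2ji},\qquad N_2(s)=2^{\pi_2(j)^{20}+2j(j^2-1-i)}.$$
Write $s<_ks'$ if $N_k(s)<N_k(s')$. The order $<_k$ arranges the levels according to $\pi_k$, and the two orders are opposite within each level. Therefore:

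**(O)** If the levels of two distinct labels differ by at least two, both orders put the lower level first. Otherwise, the two orders disagree.

Go through the labels lexicographically. For a label $s$ of level $j$, write down $j^{11}$ pairs of *runs*. Each pair is a run of index 1 and length $N_1(s)$, followed by a run of index 2 and length $N_2(s)$. Let run $r$ occupy $[t_r,t_{r+1})$, where $t_0=0$. Its index is 1 for even $r$ and 2 for odd $r$. There are $2j^{13}$ runs of level $j$, and for $j>j_0$ they satisfy
$$2^{j^{20}}\le t_r<t_{r+1}\le2^{(j+1)^{20}+3j^3},\qquad t_{r+1}-t_r\ge2^{(j-1)^{20}}.\tag{3.1}$$
One run in each pair is *long*, meaning that its length is at least $2^{(j+1)^{20}}$.

Define the *window* $W_r=\{m\in\mathbb Z:|m-t_r|\le t_r^{1-\delta}\}$, and let $I_r$ be the set of integers between $W_r$ and $W_{r+1}$. Since $j_0$ is large, the windows are disjoint and $I_r$ contains at least half of run $r$. A sequence $\{k_m\}_{m\ge m_0}\subset\{1,2\}$ is *admissible* if $k_m$ is the index of run $r$ whenever $m\in I_r$. No condition is imposed in the windows.

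The next proof uses the idea, due to Paszkiewicz [11] and developed in [12], of turning a vector through successive right angles by projections onto nested subspaces. Here the nested subspaces must be spectral subspaces of just two operators, and both scores must stay small along the whole orbit.

**Proposition 3.2.** *There are a separable Hilbert space $Y$ and injective positive operators $S_1,S_2$ on $Y$, of norm at most $\beta_0$, with the following property. For each $\varepsilon>0$, there are arbitrarily large $m_0$ and unit vectors $y_{m_0}$ such that, for every admissible sequence, the iterates $y_{m+1}=(I-S_{k_m})y_m$ satisfy*
$$\|y_m\|\ge1-\varepsilon,\qquad\langle S_k^by_m,y_m\rangle\le m^{-b+\delta}\qquad(m\ge m_0,\ k=1,2).\tag{3.2}$$

*Proof.* **The operators.** Let $\{e_j\}\cup\{\xi_s\}$ be an orthonormal family. For $s=(j,i)$, put
$$h_s=\cos\frac{\pi i}{2j^2}\,e_j+\sin\frac{\pi i}{2j^2}\,e_{j+1}+j^{-2}\xi_s.$$
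Let $Y_l$ be the closed span of the $h_s$ of level at least $l$, and put $Y=Y_{j_0}$. Let $U_k(s)$ be the closed span of $\{h_{s'}:s'\ge_ks\}$.

Among the vectors $h_{s'}$, only $h_s$ has a component along $\xi_s$. Hence, for fixed $k$, the spaces $U_k(s)$ form a decreasing chain with steps of codimension one. Its intersection is $\bigcap_lY_l=\{0\}$. The successive orthogonal differences therefore give an orthonormal basis $\{w_k(s)\}$ of $Y$ such that $U_k(s)$ is spanned by the $w_k(s')$ with $s'\ge_ks$. Define
$$S_kw_k(s)=\mu_k(s)w_k(s),\qquad\mu_k(s)=2^{-j}/N_k(s)\quad\text{for }s=(j,i).$$
For $s$ of level $j$, the product $\mu_k(s')N_k(s)$ is at most $2^{-j}$ if $s'\ge_ks$, and at least $2^j$ otherwise. Consequently,
$$\|(I-S_k)^n-P_{U_k(s)}\|\le2^{-j}\qquad\text{for }N_k(s)/2\le n\le N_k(s).\tag{3.3}$$

**The scores.** Put $\omega_l=2^{-l^{20}}$ and $d_l(y)=\operatorname{dist}(y,Y_l)$, where $l$ is large. If $k=1$ and $l$ is even, or if $k=2$ and $l$ is odd, then $Y_l$ is one of the spaces $U_k(s)$. In these cases it reduces $S_k$, and
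$$S_k\le\omega_l\ \text{ on }Y_l,\qquad S_k\ge\omega_l\ \text{ on }Y\ominus Y_l.\tag{3.4}$$
For each $k$, this applies to one of any two consecutive values of $l$. Thus, for either parity of $l$, we have $(I-S_k)^nY_{l+1}\subset Y_l$, and $S_k^\theta$ has norm at most $\omega_{l-1}^\theta$ on $Y_l$ for $\theta>0$. For $\|y\|\le1$, it follows that
$$\|S_k^\theta y\|\le d_l(y)+\omega_{l-1}^\theta,\qquad d_l\big((I-S_k)^ny\big)\le d_{l+1}(y).\tag{3.5}$$
Splitting $y$ along $Y\ominus Y_l$, $Y_l\ominus Y_{l+1}$, and $Y_{l+1}$, we also obtain
$$d_l\big((I-S_k)y\big)\le d_l(y)+\omega_{l-1}d_{l+1}(y).\tag{3.6}$$

Let $J$ be large, let $r_0$ be the first run of level $J$, and put $m_0=\min I_{r_0}$ and $y_{m_0}=h_{(J,0)}/\|h_{(J,0)}\|$. We claim that
$$\|S_k^\theta y_m\|\le m^{-\theta+o(1)}\qquad\text{for }\theta\in\{1,b/2\},\tag{3.7}$$
where $o(1)\to0$ as $m\to\infty$, uniformly in $J$ and in the admissible sequence. During $I_{r_0}$, the iterates stay in $Y_{J-1}$, so (3.7) follows from (3.5).

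Now let $r\ge r_0$ be a run of level $j$, and put $\Theta=2^{j^{20}}$. Apply (3.4) with $l=j-3$ or $l=j-2$. By (3.1), the iterate obtained after the steps in $I_r$ satisfies
$$d_{j-3}\le\exp(-|I_r|\,\omega_{j-2})\le\exp(-2^j).$$
Fix an integer $g\ge2b/\delta$. Let $\bar d_l$ be the maximum of $d_l$ over this iterate and those produced during $W_{r+1}$. For $j-3-g\le l\le j-3$ and large $j$, (3.1) gives $|W_{r+1}|\,\omega_{l-1}\le\Theta^{-\delta/2}$. So (3.6) yields
$$\bar d_l\le\exp(-2^j)+\Theta^{-\delta/2}\bar d_{l+1}.$$
Since $\bar d_{j-2}\le1$, we obtain $\bar d_{j-3-g}\le\Theta^{-b}$. By the second inequality in (3.5), $d_{j-4-g}(y_m)\le\Theta^{-b}$ throughout $W_{r+1}\cup I_{r+1}$. There we have $m=\Theta^{1+o(1)}$ and $\omega_{j-5-g}=\Theta^{-1+o(1)}$. The first inequality in (3.5) now proves (3.7). For large $J$, the second assertion in (3.2) follows.

**The norm.** For $s$ of level $j$, put $V(s)=\mathbb Rh_s\oplus Y_{j+2}$. By (O), this space lies in $U_1(s)\cap U_2(s)$. Also by (O), each $u\in U_1(s)$ has the form $v+\sum c_{s'}h_{s'}$, where $v\in V(s)$ and the sum runs over labels $s'<_2s$ of levels $j-1$, $j$, and $j+1$.

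For these labels, $\xi_{s'}\perp U_2(s)$, so $|c_{s'}|\le(j+1)^2\operatorname{dist}(u,U_2(s))$. Therefore,
$$\operatorname{dist}(u,V(s))\le6(j+1)^4\operatorname{dist}(u,U_2(s))\le j^5\operatorname{dist}(u,U_2(s)).$$
This gives $\|P_{U_2(s)}P_{U_1(s)}-P_{V(s)}\|\le(1-j^{-10})^{1/2}$, and hence
$$\|(P_{U_2(s)}P_{U_1(s)})^{j^{11}}-P_{V(s)}\|\le e^{-j/2}.\tag{3.8}$$
By (3.7) with $\theta=1$, the window preceding a run of level $j$ moves the iterate by at most $2^{-j}$. In view of (3.3) and (3.8), all the steps belonging to the label $s$ together apply $P_{V(s)}$, up to an error of at most $4j^{11}2^{-j}+e^{-j/2}$. The sum of these errors over all labels of level at least $J$ tends to zero as $J\to\infty$.

It remains to follow the exact projections. Let $s'$ be the lexicographic successor of $s=(j,i)$, and let $j'$ be its level. Since $h_s\perp Y_{j'+2}$, the projection of $h_s$ onto $V(s')$ is its projection onto the line $\mathbb Rh_{s'}$. We have $\|h_s\|\ge1$ and $\|h_s-h_{s'}\|\le3j^{-2}$, so this projection retains at least the fraction $1-9j^{-4}$ of the norm. The total loss is at most $\sum_{j\ge J}9j^{-2}$. As $\|y_m\|$ is nonincreasing, the first assertion in (3.2) holds for large $J$. □

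We next encode the schedule in the signs of a Laplace transform.

**Proposition 3.3.** *There is a real function $\nu$ with $\int_0^{\beta_0}\lambda^{-a}|\nu(\lambda)|\,d\lambda<\infty$ such that the numbers $\Delta_m=\int_0^{\beta_0}e^{-\lambda m}\nu(\lambda)\,d\lambda$ satisfy*
$$(-1)^r\Delta_m\ge m^{-a-8\delta}\qquad\text{for all large $r$ and all }m\in I_r.\tag{3.9}$$

*Proof.* Consider
$$\mathscr B(z)=\prod_{i\ge1}\frac{t_i-z}{t_i+z},\qquad\Delta(z)=z^{-a-\delta}\mathscr B(z).$$
The Blaschke product converges because $\sum1/t_i<\infty$. If $|\arg z|\le3\pi/4$, its $i$th factor has modulus at most $1+3\min\{1,|z|/t_i\}$. By (3.1) and the count of the runs,
$$\sum_i\min\{1,|z|/t_i\}=O\big((\log|z|)^{14/20}\big)\qquad\text{as }|z|\to\infty.$$
Lemma 2.2 therefore applies with $u=a+\delta$ and $v=a+\delta/2$. The resulting $\nu$ has the required integrability, and $\Delta_m=\Delta(m)+O(e^{-\beta_0m/2})$.

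Let $m\in I_r$, where run $r$ has level $j$. The sign of $\mathscr B(m)$ is $(-1)^r$. We bound the moduli of its factors in three groups.

- For runs $i$ of level at least $j+2$, the sum of $m/t_i$ tends to zero. These factors contribute at least $1/2$.
- For the six indices $r-2\le i\le r+3$, we have $m\notin W_i$. Each factor is at least $t_i^{-\delta}/3=m^{-\delta+o(1)}$.
- There are $O(j^{14})$ other indices. For each of them, a long run $n$ of level at most $j+1$ lies between $m$ and $t_i$, because any three consecutive runs contain a pair. By (3.1), the factor is at least $(t_{n+1}-t_n)/(t_{n+1}+t_n)\ge2^{-3(j+1)^3-1}$. These factors contribute at least $2^{-O(j^{17})}=m^{-o(1)}$.

Thus $(-1)^r\Delta(m)\ge m^{-a-7\delta-o(1)}$, which implies (3.9). □

**Theorem 3.1.** *Let $K\ge2$, and let $\psi$ satisfy Assumption 3.1(a). Algorithm 3.1 converges strongly for all data satisfying Assumption 3.1(b) and all starting points if and only if $p=1$.*

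*More precisely, if $p\ne1$, there are such data in separable Hilbert spaces, with two output sets and with $F_1,F_2$ injective, for which the following holds. For each $\varepsilon\in(0,1)$, there is $x_0\ne0$ such that, however ties are broken,*
$$x_m\rightharpoonup0\qquad\text{and}\qquad\|x_m\|\ge(1-\varepsilon)\|x_0\|\quad\text{for all }m.$$

*Proof.* The case $p=1$ is Proposition 3.1. Let $p\ne1$. It suffices to treat $K=2$, since output sets may be repeated.

A positive operator $F$ with $\|F\|\le\beta$ can be written as $T^*GT$ in two ways:
$$(T,G)=(I,F)\qquad\text{or}\qquad(T,G)=\big((F/\beta)^{1/2},\beta I\big).\tag{3.10}$$
Both give the same step. Their score operators $T^*\psi(G)T$ are $\psi(F)$ and $\psi(\beta)F/\beta$, respectively. Of the two functions $\psi(t)$ and $\psi(\beta)t/\beta$, let $\psi_+$ be the larger near zero and $\psi_-$ the smaller. Put $a=\min\{1,p\}$ and $b=\max\{1,p\}$, and choose $\beta_0\le\beta$ so that
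$$\psi_+(t)-\psi_-(t)\ge ct^a,\qquad\psi_-(t)\le Ct^b\qquad(0<t\le\beta_0).$$

Apply Propositions 3.2 and 3.3. Let $\mathscr H=\mathscr H_1=\mathscr H_2=L^2(0,\beta_0)\oplus Y$, and put $f(\lambda)=1-e^{-\lambda/2}$. Define $F_k$ as the direct sum of multiplication by $f$ and $S_k$. On each of the following three summands, choose the factorization (3.10) that has the indicated score function.

| | $L^2(\{\nu\ge0\})$ | $L^2(\{\nu<0\})$ | $Y$ |
|---|---|---|---|
| $k=1$ | $\psi_+$ | $\psi_-$ | $\psi_-$ |
| $k=2$ | $\psi_-$ | $\psi_+$ | $\psi_-$ |

This defines $T_k$ and $G_k$. Put
$$z_m(\lambda)=e^{-\lambda m/2}\left(\frac{|\nu(\lambda)|}{\psi_+(f(\lambda))-\psi_-(f(\lambda))}\right)^{1/2}.$$
By Proposition 3.3, $z_m\in L^2$ and $\|z_m\|\to0$.

Number the iterates from $m_0$, and start at $(z_{m_0},y_{m_0})$. Since $z_{m+1}=(1-f)z_m$, the first component at time $m$ is $z_m$, whichever indices are selected. Suppose that the indices before time $m$ agree with an admissible sequence. Then (3.2) gives
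$$|R_1(x_m)-R_2(x_m)-\Delta_m|\le Cm^{-b+\delta}\le Cm^{-a-9\delta}.$$
If $m_0$ is large and $m\in I_r$, it follows from (3.9) that Step 2 must select the index of run $r$. By induction, the whole sequence of indices is admissible.

Hence $\|y_m\|\ge1-\varepsilon$. Moreover, $S_1^{b/2}y_m\to0$ and $S_1^{b/2}$ has dense range, so $y_m\rightharpoonup0$. To finish, use $\varepsilon/2$ in place of $\varepsilon$, take $m_0$ so large that $\|z_{m_0}\|\le\varepsilon/2$, and renumber the iterates. □

At the price of a third operator, the maps $T_k$ can be dispensed with. Recall that positive contractions are linear proximal maps.

**Corollary 3.1.** *There are positive contractions $Q_0,Q_1,Q_2$ on a separable Hilbert space and a point $x_0$ with the following property. If each $x_{m+1}$ is a point of $\{Q_0x_m,Q_1x_m,Q_2x_m\}$ farthest from $x_m$, then $x_m\rightharpoonup0$ and $\inf_m\|x_m\|>0$.*

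*Proof.* Use $a=1$, $b=2$, $\beta_0=1/4$, and the function $f\le1/8$ defined above. Let $u,e$ be an orthonormal basis of $\mathbb R^2$. For $\sigma\in\{1,1/2\}$, put
$$g_\sigma=\sqrt{f/\sigma}\,u+\sqrt{1-f/\sigma}\,e,\qquad H_\sigma=\sigma\,g_\sigma\otimes g_\sigma.$$
Then $\|H_\sigma u\|^2=\sigma f$, and the vector $v=(I-H_\sigma)u$ equals $(1-f)u-\sqrt{f(\sigma-f)}\,e$. For $\sigma'\in\{1,1/2\}$, we have
$$\langle v,e\rangle^2\ge\frac{3f}8,\qquad\|H_{\sigma'}v\|^2=\sigma'f\Big(1-f-\sqrt{(\sigma-f)(\sigma'-f)}\Big)^2\le\frac f4.\tag{3.11}$$
On $L^2((0,\beta_0);\mathbb R^2)\oplus Y$, define $I-Q_0=(e\otimes e)\oplus0$ and $I-Q_k=H_{\sigma_k}\oplus S_k$. Here $(\sigma_1,\sigma_2)=(1,1/2)$ where $\nu\ge0$, and $(\sigma_1,\sigma_2)=(1/2,1)$ elsewhere. Put $z_m=e^{-\lambda m/2}(2|\nu|/f)^{1/2}$, and start at $(z_{m_0}u,y_{m_0})$ with $m_0$ large.

The point $(z_mu,y_m)$ is fixed by $Q_0$. Its squared displacements under $Q_1$ and $Q_2$ are positive and differ by $\Delta_m+O(m^{-2+\delta})$. As before, an admissible index is selected.

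At the resulting point, (3.2) and (3.11) show that the squared displacement under $Q_0$ exceeds the other two by at least
$$\frac14\int_0^{\beta_0}e^{-\lambda m}|\nu(\lambda)|\,d\lambda-m^{-2+\delta}.$$
The interval $[m,2m]$ meets some $I_r$, so the integral is at least $(2m)^{-1-8\delta}$ by (3.9). Since $\delta=1/10$, the displayed quantity is positive. Thus $Q_0$ is selected, and it produces $(z_{m+1}u,y_{m+1})$. Induction and (3.2) complete the proof. □

We now turn to rates in the case $\beta=1$ and $G_1=G_2=I$, where strong convergence holds for every $\psi$. Algorithm 3.1 becomes
$$x_{m+1}=x_m-T_{k_m}^*T_{k_m}x_m,\qquad\|T_{k_m}x_m\|=\max\{\|T_1x_m\|,\|T_2x_m\|\}.\tag{3.12}$$
If $x_0\in\operatorname{ran}T_k^*$, then using $T_k$ alone gives $\|x_m\|=O(m^{-1/2})$, by the spectral theorem. We show that greedy switching can destroy this rate. A related loss of regularity under time-dependent equivalent forms occurs in Fackler's work on Lions' problem [15].

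**The operators.** Let $X=\ell^2$, with basis $e_0,e_1,\dots$. Define the commuting operators $U$ and $\mathscr J$ by
$$Ue_j=e_{j+2},\qquad\mathscr Je_{2i}=e_{2i+1},\qquad\mathscr Je_{2i+1}=-e_{2i}.$$
Fix a small $\epsilon>0$. The partial sums of $\sum\sin(lt)/l$ are uniformly bounded, whereas $\sum1/l=\infty$. Hence some polynomial $\phi(\zeta)=c\sum_{l=1}^n\zeta^l/l$ satisfies $|\operatorname{Im}\phi|\le\epsilon$ on the unit circle and $\phi(\zeta_*)=\pi/2$ at a point $\zeta_*\in(0,1)$.

Put $L=\exp(\phi(U)\mathscr J)$. Both $L$ and $L^{-1}$ are lower triangular with unit diagonal. After complexifying and diagonalizing $\mathscr J$, the operator $L$ becomes the direct sum of multiplications by $e^{\pm i\phi}$ on the Hardy space $H^2$. Thus $\|L^{\pm1}\|\le e^\epsilon$. Define
$$M_1=\operatorname{diag}\big(1+(-1)^j/10\big),\qquad M_2=LL^*,$$
$$(\kappa_j,\chi_j,v_j,\ell_j)=\begin{cases}(1,\ 11/10,\ e_j,\ e_j),&j\text{ even},\\(2,\ 1,\ (L^*)^{-1}e_j,\ Le_j),&j\text{ odd}.\end{cases}$$
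Then $M_{\kappa_j}v_j=\chi_j\ell_j$. The vector $v_j-e_j$ is supported below $j$, and $\ell_j-e_j$ is supported above $j$. Both have squared norm at most $e^{2\epsilon}-1$. For small $\epsilon$, we therefore have $0.9I\le M_k\le1.1I$ and
$$\langle(M_{\kappa_j}-M_{3-\kappa_j})v_j,v_j\rangle\ge1/20\qquad\text{for all }j.\tag{3.13}$$

Suppose that $\bar y\in\mathbb Rv_j$ and that $k$ maximizes $\langle M_ky,y\rangle$. Then $w=M_ky-M_{\kappa_j}\bar y$ satisfies
$$\langle w,y-\bar y\rangle\ge0.9\|y-\bar y\|^2,\qquad\|w\|\le C\|y-\bar y\|.\tag{3.14}$$
The first inequality holds because $w$ is a difference of subgradients of the $0.9$-strongly convex function $\frac12\max_k\langle M_k\cdot,\cdot\rangle$. The second is clear if $k=\kappa_j$. Otherwise, $\langle(M_{\kappa_j}-M_k)y,y\rangle\le0$, and (3.13) forces $\|\bar y\|\le C\|y-\bar y\|$, which again gives the bound.

Let $q$ be the cube of a large integer, and put
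$$\lambda_j=q^{-j-1},\qquad D=\operatorname{diag}(\lambda_j^{1/2}),\qquad T_k=M_k^{1/2}D.$$
If $x_0=Dz_0$, then the iterates (3.12) have the form $x_m=Dz_m$, where
$$z_{m+1}=z_m-M_{k_m}y_m,\qquad y_m=Dx_m,$$
and $k_m$ maximizes $\langle M_ky_m,y_m\rangle$. Divide time into consecutive *phases* $j=0,1,\dots$, where phase $j$ has $q^{1/3}/\lambda_j$ steps. Let $P_j$ be the projection onto the coordinates below $j$, and put $P_j^\perp=I-P_j$.

**Proposition 3.4.** *Let $q$ be large, and let $x=Dz$ and $x'=Dz'$ be the iterates at the beginning and end of phase $j$. Suppose that $\|P_j^\perp z\|\le Z$ and $\|P_jx\|\le q^{-1/3}\lambda_j^{1/2}Z$. Then, with $C$ independent of $q$ and $j$,*
$$\|P_{j+1}x'\|\le Cq^{-1/2}\lambda_{j+1}^{1/2}Z,\qquad\big\|P_{j+1}^\perp z'-\big(P_j^\perp z-\langle z,e_j\rangle\ell_j\big)\big\|\le Cq^{-1/6}Z.$$

*Proof.* By homogeneity, assume that $Z=1$. Write $P=P_{j+1}$, $\lambda=\lambda_j$, and $N=q^{1/3}/\lambda$, and number the iterates of the phase by $n=0,\dots,N$. Define
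$$\gamma_n=\langle z,e_j\rangle(1-\chi_j\lambda)^n,\qquad\bar y_n=\lambda\gamma_nv_j,$$
$$\xi_n=Px_n-D^{-1}\bar y_n,\qquad w_n=M_{k_n}y_n-M_{\kappa_j}\bar y_n.$$
Since $PM_{\kappa_j}v_j=\chi_je_j$, direct substitution gives
$$\xi_{n+1}=\xi_n-D(Pw_n-p_n),\qquad p_n=\chi_j\lambda^2\gamma_nD^{-2}(v_j-e_j),$$
and $\|p_n\|\le C\lambda/q$. Also, $\xi_0=P_jx-\lambda\gamma_0D^{-1}(v_j-e_j)$ has norm at most $Cq^{-1/3}\lambda^{1/2}$.

Suppose that $\|P^\perp z_i\|\le4$ for all $i<n$, where $n\le N$. For these $i$, we have $y_i-\bar y_i=D\xi_i+P^\perp y_i$ and $\|P^\perp y_i\|\le4\lambda/q$. Expand $\|\xi_{i+1}\|^2$, and use (3.14), Young's inequality, and $\|D\|^2=1/q$. For large $q$, this gives
$$\|\xi_{i+1}\|^2\le\|\xi_i\|^2-\|D\xi_i\|^2+C\lambda^2q^{-2}.\tag{3.15}$$
Summation yields $\sum_{i<n}\|D\xi_i\|^2\le C\lambda q^{-2/3}$. By (3.14) and the Cauchy–Schwarz inequality,
$$\sum_{i<n}\|w_i\|\le C(N\lambda)^{1/2}q^{-1/3}+CN\lambda/q\le Cq^{-1/6}.$$
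On the other hand,
$$P^\perp z_n=P^\perp z-(\gamma_0-\gamma_n)P^\perp\ell_j-\sum_{i<n}P^\perp w_i.\tag{3.16}$$
Hence $\|P^\perp z_n\|\le4$, and by induction these estimates hold throughout the phase.

Since $|\gamma_N|\le\exp(-q^{1/3})$, the second assertion follows from (3.16). Finally, $\|D\xi_i\|^2\ge\lambda\|\xi_i\|^2$, so (3.15) gives $\|\xi_N\|^2\le e^{-N\lambda}\|\xi_0\|^2+C\lambda q^{-2}$. Therefore,
$$\|Px_N\|\le\|\xi_N\|+C\lambda^{1/2}|\gamma_N|\le C\lambda^{1/2}/q,$$
which is the first assertion. □

**Theorem 3.2.** *There are injective contractions $T_1,T_2$ on $\ell^2$, a point $x_0\in\operatorname{ran}T_1^*=\operatorname{ran}T_2^*$, and constants $c,\sigma>0$ such that every sequence generated by (3.12) satisfies*
$$\|x_m\|\ge c\,m^{-1/2+\sigma}\qquad(m\ge1).$$

*Proof.* For the operators above, both ranges equal $\operatorname{ran}D$. Define
$$\Phi u=U^*\big(u-\langle u,e_1\rangle Le_1\big),\qquad\Lambda(u)=\sum_{i\ge0}\zeta_*^i\langle u,e_{2i+1}\rangle.$$
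Since $Le_1=\cos(\phi(U))e_1-\sin(\phi(U))e_0$, we have $\Lambda(Le_1)=\cos\phi(\zeta_*)=0$. The vector $u-\langle u,e_1\rangle Le_1$ has no $e_1$ component, and so $\Lambda(\Phi u)=\zeta_*^{-1}\Lambda(u)$. Thus the spectral radius of $\Phi$ exceeds one, and Lemma 2.3 applies. Its constants do not depend on $q$.

Take $z_0\in\mathscr C\setminus\{0\}$. Let $m_i$ be the starting time of phase $2i$, and put $u_i=(U^*)^iz_{m_i}$. We claim that, for large $q$,
$$u_i\in\mathscr C,\qquad\|P_{2i}x_{m_i}\|\le q^{-1/3}\lambda_{2i}^{1/2}\|u_i\|.\tag{3.17}$$
This is clear for $i=0$. If it holds for $i$, apply Proposition 3.4 to phase $2i$ with $Z=\|u_i\|$, and then to phase $2i+1$ with $Z=2\|u_i\|$. As $L$ commutes with $U$, we obtain
$$\|u_{i+1}-\Phi u_i\|\le Cq^{-1/6}\|u_i\|,\qquad\|P_{2i+2}x_{m_{i+1}}\|\le Cq^{-1/2}\lambda_{2i+2}^{1/2}\|u_i\|.$$
For large $q$, Lemma 2.3 gives $u_{i+1}\in\mathscr C$ and $\|\Pi u_{i+1}\|\ge\rho\|\Pi u_i\|$. In particular, $\|u_{i+1}\|\ge c\|u_i\|$, and (3.17) follows for $i+1$.

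Now fix $q$. We have $\|u_i\|\ge c\rho^i$. Since $\Pi$ has finite rank, $\|\Pi P_d^\perp\|\to0$ as $d\to\infty$. By Lemma 2.3(i), some $d$ therefore satisfies $\|P_du\|\ge c\|u\|$ on $\mathscr C$. Consequently,
$$\|x_{m_i}\|\ge\lambda_{2i+d}^{1/2}\|P_du_i\|\ge c\,q^{-i}\rho^i.$$
For $i\ge1$, the time $m_i$ is comparable to $q^{2i}$, and $\|x_m\|$ is nonincreasing. The theorem follows with $\sigma=\log\rho/(2\log q)$. □

## 4. Applications

### 4.1. A Quadratic Bilevel Optimization Problem

Let $f_k(u)=\frac12\langle B_ku,u\rangle$, and consider the problem
$$\min\ \tfrac12\|x\|^2\qquad\text{subject to }x\in\bigcap_{k=1}^2T_k^{-1}(\arg\min f_k).\tag{4.1}$$
Apply Algorithm 3.1 or 3.2 of [1] with $A_k=0$, outer operator $\mathscr F=I$, no inertia, and constant relaxation $\eta_m=\eta\in(0,1)$. This relaxation is permitted in [1] whenever $\|T_k\|\le1$. The adaptive step size remains equal to its initial value $\lambda$ if $\lambda\|B_k\|\le\mu$, where $\mu\in(0,1)$ is the parameter of the update. Both algorithms then become
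$$x_{m+1}=(1-\tau\alpha_m)\big(x_m-\eta\,T_{k_m}^*(\lambda B_{k_m}-\lambda^2B_{k_m}^2)T_{k_m}x_m\big),\tag{4.2}$$
where $k_m$ maximizes $\|B_kT_kx_m\|$.

**Theorem 4.1.** *Let $\lambda>0$ and $\mu,\eta,\varepsilon\in(0,1)$. On a separable Hilbert space, there are contractions $T_1,T_2$, positive operators $B_1,B_2$ with $\lambda\|B_k\|\le\mu$, and a point $x_0\ne0$ with the following properties. The only feasible point of (4.1) is $0$. For every $\tau\in(0,1]$ and every $\{\alpha_m\}\subset[0,1)$, the iterates (4.2) satisfy*
$$(1-\varepsilon)\prod_{i<m}(1-\tau\alpha_i)\le\frac{\|x_m\|}{\|x_0\|}\le\prod_{i<m}(1-\tau\alpha_i).$$
*In particular, they converge strongly if and only if $\sum\alpha_m=\infty$. If the indices alternate instead, the iterates converge strongly for every such $\{\alpha_m\}$.*

*Proof.* Put $t_*=\min\{\mu,1/2\}$. The function $g(t)=\eta(t-t^2)$ is increasing on $[0,t_*]$ and lies between $\eta t/2$ and $\eta t$. So $\beta=g(t_*)$ and $\psi=(g^{-1})^2$ satisfy Assumption 3.1(a) with $p=2$.

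Take the data from Theorem 3.1, and put $B_k=\lambda^{-1}g^{-1}(G_k)$. Then $R_k(x)=\lambda^2\|B_kT_kx\|^2$. Selection is invariant under scaling, so the sequence $x_m/\prod_{i<m}(1-\tau\alpha_i)$ is generated by our Algorithm 3.1. Theorem 3.1 gives the bounds and weak convergence to zero. The last assertion follows from the same rescaling and Lemma 2.1. □

This is consistent with the convergence theorems of [1]. It shows that, on this instance, the greedily selected Tseng steps together remove at most the fraction $\varepsilon$ of the error. The rest of the decrease comes from the steepest descent factors.

### 4.2. Remotest Projections onto Three Subspaces

The method of remotest projections projects the current point onto a subspace farthest from it.

**Theorem 4.2.** *There are closed subspaces $C_0,C_1,C_2$ of a separable Hilbert space, with intersection $\{0\}$, a point $w_0\in C_0^\perp+C_1^\perp+C_2^\perp$, and constants $c,\sigma>0$ such that every sequence of remotest projections starting at $w_0$ satisfies*
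$$\|w_m\|\ge c\,m^{-1/2+\sigma}\qquad(m\ge1).$$

*Proof.* Use the data of Theorem 3.2, and put $E_k=(M_k^{-1}-D^2)^{-1/2}$. For large $q$, we have $0.9I\le E_k\le1.1I$. In $X\oplus X$, define
$$C_0=X\oplus\{0\},\qquad C_k=\{(x,E_kDx):x\in X\}\quad(k=1,2),\qquad w_0=(x_0,0).$$
Then $C_0\cap C_1=\{0\}$. Writing $x_0=DE_1v$, we see that $w_0=(0,v)+(DE_1v,-v)\in C_0^\perp+C_1^\perp$.

The projection of $(x,0)$ onto $C_k$ is $(x',E_kDx')$, where
$$x'=(I+DE_k^2D)^{-1}x=\big(I-D(E_k^{-2}+D^2)^{-1}D\big)x=(I-T_k^*T_k)x.$$
The squared distance from $(x,0)$ to $C_k$ is $\langle x,x-x'\rangle=\|T_kx\|^2$. Hence, for $x\ne0$, the index is selected as in (3.12), and $x'\ne0$.

The new point has distance at least $0.9\|Dx'\|$ from $C_0$ and at most $0.2\|Dx'\|$ from $C_{3-k}$. The next projection is therefore $(x',0)$. Thus $w_{2m}=(x_m,0)$, and Theorem 3.2 applies. □

Cyclic projections from the same point have error $O(m^{-1/2})$ by [13, Theorem 4.3]. By repeating a subspace, we conclude that the best exponent in [10, Problem 2] is strictly smaller than $1/2$ for every $K\ge3$.

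## 5. Conclusions

For linear, symmetric split inclusion problems without regularization, we determined which greedy scores of power type guarantee strong convergence. Exactly those comparable to the quadratic energy do so, and the maximal-residual rule is not among them. We also showed that remotest selection can be polynomially slower than cyclic selection with only three subspaces. Two questions are not settled here: whether Corollary 3.1 holds with two operators, and what the exact exponent is for three subspaces.
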